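# ON THE CONSISTENCY AND EFFICIENCY OF CROSS-VALIDATION IN KERNEL REGRESSION WITH AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded regression function is observed, with i.i.d. errors of finite positive variance, at arbitrary nonrandom points of $\mathbb R^d$. It is estimated with a compactly supported, radially nonincreasing kernel satisfying a mild condition at the edge of its support. We show that the cross-validated estimate is strongly consistent in average squared error whenever any choice of bandwidth is. Suppose that the errors have $p\ge2$ moments. If $d=1$, or if the kernel jumps at its edge, the loss is in probability at most of the order of the best risk plus $(\log n/n)^{1-1/p}$. In all other cases the bound holds with an extra factor $(\log n/\log\log n)^d$, and there are designs, with normal errors, for which cross-validation does lose a factor of this order.

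*AMS subject classification.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Cross-validation, arbitrary design, strong consistency, oracle inequality, leverage.

## 1. Introduction.

Wong (1983) proved that the kernel estimate of Nadaraya (1964) and Watson (1964) is strongly consistent when its bandwidth is cross-validated. He assumed equally spaced points on an interval, a Hölder regression function and a finite fourth error moment. Li (1984) obtained consistency for nearest neighbor estimates. Asymptotic optimality was established by Härdle and Marron (1985) for random designs with a smooth density. Li (1987) and Andrews (1991) established it for discrete families of linear estimates, under higher moments and conditions on the smoother matrices. Distribution-free bounds for the integrated error under random design are given in Györfi, Kohler, Krzyżak and Walk (2002, Chapter 8).

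The closest result we know for an unrestricted fixed design is due to Azadkia (2019). She treats nearest neighbor regression with sub-Gaussian errors, and shows that cross-validation minimizes the risk of the *deleted* estimates up to $O((\log n/n)^{1/2})$. A kernel estimate raises a further difficulty. The weight that an observation receives in its own fitted value depends on the design, and the deleted estimates do not reveal it.

This paper removes all conditions on the design from Wong's theorem and determines what their removal costs. For bounded regression functions and the kernels specified in Section 2, finite variance suffices for cross-validation to be consistent whenever any bandwidth is, and this moment condition cannot be weakened (Theorem 1). Apart from a remainder depending on the error moments, the loss exceeds the best risk by at most a constant factor on the line, and in any fixed dimension for kernels such as the uniform (Theorem 2). For kernels such as Epanechnikov's in dimension $d\ge2$, the worst factor has exact order $(\log n/\log\log n)^d$ (Theorems 2 and 3). In particular, asymptotic optimality does not extend to all designs.

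The observations are

$$Y_i=\theta(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The points $t_i\in\mathbb R^d$ may coincide. Both they and $\theta$ may change with $n$, while $d$ is fixed. Put $k_{ij}=k(|t_i-t_j|/\lambda)$, where $k(0)=1$, and $G_i=\sum_{j\ne i}k_{ij}$. The estimate and its deleted version are

$$\hat\theta(t_i)=\frac{\sum_jk_{ij}Y_j}{1+G_i},\qquad \hat\theta_{-i}(t_i)=\sum_jw_{ij}Y_j, \tag{2}$$

where $w_{ii}=0$ and $w_{ij}=k_{ij}/G_i$ for $j\neq i$. When $G_i=0$ we give weight one to the nearest other design point, breaking ties by index. Without some such convention, one outlying point would rule out all small bandwidths. Let

$$\mathrm{CV}(\lambda)=n^{-1}\sum_i[\hat\theta_{-i}(t_i)-Y_i]^2. \tag{3}$$

Given any nonempty nonrandom set $\Lambda_n\subset(0,\infty)$, we let $\lambda_n^*$ be any measurable choice in $\Lambda_n$ with $\mathrm{CV}(\lambda_n^*)\le\inf_{\Lambda_n}\mathrm{CV}+1/n$.

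## 2. Statement of results.

We assume the following.

- (B1) $k$ is nonincreasing, positive on $[0,1)$ and zero on $(1,\infty)$.
- (B2) For some $\eta\in(0,1]$, $\log k$ is concave on the possibly empty interval $\{r:0<k(r)<\eta\}$.
- (B3) $|\theta(t_i)|\le M$ for all $i$ and $n$.
- (B4) $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

The uniform, triangular, Epanechnikov, biweight and tricube kernels satisfy (B1) and (B2). For $t_i=i/n$, condition (B2) is not needed, as the proof of Lemma 1 shows. Wong's unimodal kernels are therefore covered on his design. The letters $C,c$ denote positive constants that do not depend on $n$, $\lambda$ or the design.

Regard $Y,\theta,\varepsilon$ as vectors in $\mathbb R^n$, and write

$$W=(w_{ij}),\qquad h_i=(1+G_i)^{-1},\qquad D=\operatorname{diag}(h_i),\qquad S=D+(I-D)W.$$

Then $\hat\theta=SY$, and $h_i$ is the leverage of the $i$th observation. With $b=W\theta-\theta$ and $\Delta=WY-\theta=b+W\varepsilon$,

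$$\hat\theta-\theta=(I-D)\Delta+D\varepsilon. \tag{4}$$

The loss is $\mathrm{ERR}(\lambda)=n^{-1}|\hat\theta-\theta|^2$, and the deleted loss is $\widetilde{\mathrm{ERR}}(\lambda)=n^{-1}|\Delta|^2$. Their expectations are $R(\lambda)$ and $\tilde R(\lambda)$, and $R_n^*=\inf_{\Lambda_n}R$. Like Wong, we start from the identity

$$Z(\lambda):=\mathrm{CV}(\lambda)-n^{-1}|\varepsilon|^2=\widetilde{\mathrm{ERR}}(\lambda)-2n^{-1}\varepsilon'\Delta. \tag{5}$$

Three functions of $\lambda$ will be compared:

$$V=\sum_{i,j}w_{ij}^2,\qquad H=\sum_ih_i,\qquad T=\sum_ih_i^2.$$

Clearly $V\ge1$, $1\le H\le n$ and $T\le H$. Put $v_i=b_i^2+\sigma^2\sum_jw_{ij}^2$. By (4),

$$n\tilde R=\sum_iv_i=|b|^2+\sigma^2V,\qquad nR=\sum_i[(1-h_i)^2v_i+\sigma^2h_i^2]. \tag{6}$$

Since $v_i\le4M^2+\sigma^2$, treating $h_i\le\frac12$ and $h_i>\frac12$ separately gives

$$\tilde R\le CR,\qquad R\le\tilde R+\sigma^2T/n. \tag{7}$$

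The plan is as follows. Cross-validation controls the deleted loss, and hence $V$. By (7), what remains is to bound $T$ in terms of $V$. This geometric step is Lemma 2, and it is the source of the factor $(\log n/\log\log n)^d$.

**LEMMA 1.** *Let $\mathcal B$ be any nonempty set of bandwidths.*

(i) *The column sums of $W$ and the operator norms $\|W\|$, $\|S\|$ are at most $C$.*

(ii) *$\mathcal B$ has a subset of at most $Cn^{12}$ points, called a net, such that every $\lambda\in\mathcal B$ has a net point at which all $w_{ij}$ and $h_i$ are within $n^{-10}$ of their values at $\lambda$.*

(iii) *$\sum_{i,j}\sup_{\mathcal B}w_{ij}^2\le8\sup_{\mathcal B}H$ and $\sum_i\sup_{\mathcal B}h_i^2=\sup_{\mathcal B}T$.*

**LEMMA 2.** (i) *For every integer $L\ge1$, $H\le CL^d(V+nL^{-L})$.*

(ii) *If $d=1$ or $k(1-)>0$, then $T\le CV$.*

(iii) *For designs in a fixed bounded set, $H\le C(1+\lambda^{-d})$.*

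**LEMMA 3.** (i) $\sup_{\lambda>0}\big(|Z-\tilde R|+|\widetilde{\mathrm{ERR}}-\tilde R|+|\mathrm{ERR}-R|\big)\to0$ *a.s.*

(ii) *If the errors are normal, then a.s., for all large $n$ and all $\lambda$,*

$$|Z-\tilde R|\le\tfrac12\tilde R+C\frac{\log n}n,\qquad|\mathrm{ERR}-R|\le\tfrac12R+C\frac{\log n}n.$$

**LEMMA 4.** *Suppose $E|\varepsilon_1|^p<\infty$ for some $p\ge2$, and put $r_n=(\log n/n)^{1-1/p}$. For each $\delta>0$, with probability tending to one, for all $\lambda$,*

$$V\le C(|\Delta|^2+\log n),\qquad|\varepsilon'\Delta|\le\delta|\Delta|^2+C_\delta nr_n.$$

The lemmas are proved in Section 3.

**THEOREM 1.** *Under (B1)–(B4), for every sequence of designs, the following are equivalent:*

$$\text{(i) }R_n^*\to0;\qquad\text{(ii) }\inf_{\Lambda_n}\mathrm{ERR}\to0\text{ a.s.};\qquad\text{(iii) }\mathrm{ERR}(\lambda_n^*)\to0\text{ a.s.}$$

*They hold if the designs lie in a fixed compact set, $\theta$ is a fixed continuous function on that set, and $\Lambda_n$ contains $\lambda_n$ with $\lambda_n\to0$ and $n\lambda_n^d\to\infty$.*

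*If instead the errors have mean zero and infinite variance, there are designs in $[0,1]$ for which (ii) fails with $\theta(t)=t$, whatever $\Lambda_n$ may be.*

PROOF. Lemma 3(i) shows that (i) and (ii) are equivalent, and (iii) implies (ii). Assume (i). By (7), $\inf_{\Lambda_n}\tilde R\to0$. Since $\lambda_n^*$ minimizes $Z$ to within $1/n$, Lemma 3(i) gives $\tilde R(\lambda_n^*)\to0$ a.s., and so $V(\lambda_n^*)/n\to0$. By Lemma 2(i), $\limsup H(\lambda_n^*)/n\le CL^{d-L}$ for every $L$, so this limit is zero. Now (7) gives $R(\lambda_n^*)\to0$, and Lemma 3(i) gives (iii).

Row $i$ of $S$ is a probability vector with entries at most $h_i$, supported within distance $\lambda$ of $t_i$. If $\omega$ is the modulus of continuity of $\theta$, then

$$R(\lambda)\le\omega(\lambda)^2+\sigma^2H/n. \tag{8}$$

With Lemma 2(iii), this proves the second assertion.

For the last assertion, take $t_n=1$. For $i<n$, take $t_i=0$ if $i$ is odd and $t_i=\frac14$ if $i$ is even. When $\lambda<\frac34$ we have $\hat\theta(t_n)=Y_n$, so $\mathrm{ERR}\ge\varepsilon_n^2/n$. This is a.s. unbounded, by the Borel–Cantelli lemma. When $\lambda\ge\frac34$, put $\kappa=k(1/(4\lambda))\ge k(\frac13)$. The strong law gives $\hat\theta(0)=\kappa/[4(1+\kappa)]+o(1)$ a.s., uniformly in such $\lambda$, so that $\mathrm{ERR}\ge c$ eventually. Thus $\limsup_n\inf_\lambda\mathrm{ERR}>0$ a.s. $\square$

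The errors may also be drawn afresh for each $n$, provided $E\varepsilon_1^4<\infty$. The strong law for their squares, used in Lemma 3, is then supplied by the theorem of Hsu and Robbins (1947): sample means of i.i.d. variables with finite variance converge completely.

For $x>0$ let $\ell(x)$ be the least positive integer $L$ with $L^{-L}\le x$. Thus $\ell(1/n)\sim\log n/\log\log n$. Call a sequence of designs *even* if, for some constant $B$ and all $n,i,j,\lambda$, the closed ball of radius $\lambda$ about $t_i$ contains at most $B$ times as many design points as that of radius $\lambda/2$ about $t_j$. Equally spaced designs are even.

**THEOREM 2.** *Assume (B1)–(B4) and $E|\varepsilon_1|^p<\infty$ for some $p\ge2$. Put $\rho_n=R_n^*+r_n$. For every sequence of designs the following hold.*

(a) *For each $\delta>0$, with probability tending to one,*

$$\widetilde{\mathrm{ERR}}(\lambda_n^*)\le(1+\delta)\inf_{\Lambda_n}\widetilde{\mathrm{ERR}}+C_\delta r_n.$$

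(b) *If $d=1$ or $k(1-)>0$, then $\mathrm{ERR}(\lambda_n^*)=O_P(\rho_n)$. In all cases,*

$$\mathrm{ERR}(\lambda_n^*)=O_P\big(\rho_n\,\ell(\rho_n)^d\big),\qquad\text{where }\ \ell(\rho_n)=O(\log n/\log\log n).$$

(c) *If the designs are even and $R_n^*\to0$, then (a) also holds with $\mathrm{ERR}$ in place of $\widetilde{\mathrm{ERR}}$, with $C_\delta$ depending on $B$.*

PROOF. By (5) and Lemma 4, with probability tending to one,

$$(1-2\delta)\widetilde{\mathrm{ERR}}(\lambda_n^*)\le(1+2\delta)\inf_{\Lambda_n}\widetilde{\mathrm{ERR}}+4C_\delta r_n+1/n.$$

This gives (a) after a change of $\delta$.

For (b), choose a nonrandom $\lambda_n\in\Lambda_n$ with $R(\lambda_n)\le\rho_n$. By (7) and Markov's inequality, $\widetilde{\mathrm{ERR}}(\lambda_n)=O_P(\rho_n)$. Hence $\widetilde{\mathrm{ERR}}(\lambda_n^*)=O_P(\rho_n)$ by (a), and $V(\lambda_n^*)=O_P(n\rho_n)$ by Lemma 4.

Let $\psi_n=\rho_n$ if $d=1$ or $k(1-)>0$, and $\psi_n=\rho_n\ell(\rho_n)^d$ otherwise. Lemma 2, with $L=\ell(\rho_n)$ in the second case, gives $T(\lambda_n^*)=O_P(n\psi_n)$. For the nonrandom set $\mathcal B=\{\lambda:T\le xn\psi_n\}$, Lemma 1(iii) gives

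$$E\sup_{\mathcal B}|D\varepsilon|^2\le\sigma^2xn\psi_n.$$

Since $\lambda_n^*\in\mathcal B$ with probability close to one when $x$ is large, $|D\varepsilon|^2=O_P(n\psi_n)$ at $\lambda_n^*$. Now apply (4). The bound on $\ell(\rho_n)$ follows from $\rho_n\ge1/n$.

For (c), let $N_j$ be the number of design points within $\lambda/2$ of $t_j$. Every row of $W$ has at most $BN_j$ nonzero entries, and $1+G_j\ge k(\frac12)N_j$. Hence $\max_jh_j\le CV/n$. By (4), $\hat\theta-\theta-\Delta=D(\varepsilon-\Delta)$. Lemma 4 therefore shows that, with probability tending to one,

$$|\mathrm{ERR}^{1/2}-\widetilde{\mathrm{ERR}}{}^{1/2}|\le C(\widetilde{\mathrm{ERR}}+r_n)\quad\text{whenever }\widetilde{\mathrm{ERR}}\le1. \tag{9}$$

Let $\lambda_n^\circ$ minimize $\mathrm{ERR}$ over $\Lambda_n$ to within $1/n$. By Lemma 3(i) and (7), $\widetilde{\mathrm{ERR}}(\lambda_n^\circ)\to0$ a.s. By (a), $\widetilde{\mathrm{ERR}}(\lambda_n^*)\to0$ in probability. At both bandwidths, (9) yields $\mathrm{ERR}=(1+o_P(1))\widetilde{\mathrm{ERR}}+o_P(r_n)$, and (c) follows from (a). $\square$

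For example, let $\theta$ be a fixed Hölder function of exponent $\beta\in(0,1]$ on $[0,1]^d$, let $\Lambda_n=(0,\infty)$, and suppose $p>1+2\beta/d$. If $d=1$ or $k(1-)>0$, then (8), Lemma 2(iii) and Theorem 2(b) give

$$\mathrm{ERR}(\lambda_n^*)=O_P(n^{-2\beta/(2\beta+d)})$$

for every design in the cube. Four moments always suffice for this, and two suffice when $d>2\beta$.

We do not claim that the remainder $r_n$ is best possible. The logarithmic factor, however, cannot be reduced.

**THEOREM 3.** *Let $d\ge2$, and let $k$ satisfy (B1), (B2) and $k(1-)=0$. Let the errors be normal, and let $\theta(t)=\max(t^{(1)},0)$, where $t^{(1)}$ is the first coordinate. Suppose that $\Lambda_n$ contains every bandwidth at which all $G_i$ are positive. There are designs in $[-1,1]^d$ such that $R_n^*\le Cn^{-3/4}$ and, a.s. for all large $n$,*

$$\inf_{\Lambda_n}\mathrm{ERR}\le Cn^{-3/4},\qquad\mathrm{ERR}(\lambda_n^*)\ge c\,n^{-3/4}\Big(\frac{\log n}{\log\log n}\Big)^d.$$

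Taking $p=5$ gives $r_n=o(n^{-3/4})$, so the order in Theorem 2(b) is attained. The condition on $\Lambda_n$ shows that our convention for $G_i=0$ is not the cause.

PROOF. Let $n$ be large, and put

$$L=\lfloor\log n/(40d^2\log\log n)\rfloor,\qquad J=L^d,\qquad q=\lceil n^{1/4}\rceil.$$

We first construct a block. Let $\Gamma$ consist of the points of $(\frac12\mathbb Z)^d\cap[0,4L]^d$ having at most one coordinate outside $4\mathbb Z$. Then $\#\Gamma\le CJ$. At $x\in\Gamma$ place

$$m(x)=J^{\,1+8dL-2|x|_1}\ \ge J$$

design points, where $|x|_1$ is the sum of the coordinates. Every $x\ne0$ in $\Gamma$ is at distance $\frac12$ from a site of $\Gamma$ carrying $Jm(x)$ points.

Also place a *single* point at each of the $J$ locations $z+(2,1,0,\dots,0)$, with $z\in(4\mathbb Z)^d\cap[0,4L)^d$. Each single is at distance $1$ from one site of $\Gamma$, and at distance more than $1.1$ from all other sites and singles. The block has at most $CJ^{2+8dL}\le n^{1/4}$ points.

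Shrink the block by the factor $u=c_1/(Lq^{1/d})$. For a small constant $c_1$, we can put $q$ translates of it in $[-1,-\frac12]^d$, at mutual distances at least $2u$. Next put $s=\lceil\gamma q/u^2\rceil$ points at $(u,0,\dots,0)$, where the constant $\gamma$ is fixed below. Put the remaining $n_0$ points at the origin. Then $s=O(n^{1/2}L^2)$ and $n_0\ge n/2$. The function $\theta$ equals $u$ at the $s$ points and vanishes at all the others. Write $\kappa=k(u/\lambda)$.

Consider $u<\lambda\le1.1u$. These bandwidths belong to $\Lambda_n$, and each block interacts with no point outside it. Both $h_i$ and $\sum_jw_{ij}^2$ are at most $1/G_i$. A point at a site $x\ne0$ has $G_i\ge k(\frac12)Jm(x)$, and a point at the site $x=0$ has $G_i\ge m(0)-1$. So the sites of one block contribute at most $C$ to each of $V$ and $H$. A single contributes at most $1/J$ to $V$ and at most $1/(\kappa J)$ to $H$. The two clusters outside the blocks contribute at most $4$ to each. Therefore

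$$V\le C_1q\quad\text{on }(u,1.1u],\qquad H(1.1u)\le C_1q,$$

where $C_1$ does not depend on $\gamma$. Fix $\gamma=20\sigma^2C_1$.

At $\lambda=1.1u$,

$$|S\theta-\theta|^2\le su^2+n_0(us/n_0)^2\le Cq.$$

The variance part of $nR$ is at most $\sigma^2H$, so $R_n^*\le Cq/n$. Lemma 3(ii) gives the asserted bound on $\inf\mathrm{ERR}$.

As $\lambda\downarrow u$ we have $\kappa\to0$, and hence $b\to0$. Thus $\inf_{\Lambda_n}\tilde R\le\sigma^2C_1q/n$. By Lemma 3(ii), a.s. for large $n$,

$$n\tilde R(\lambda_n^*)\le4\sigma^2C_1q. \tag{10}$$

If $\kappa\ge s/n_0$, then $|b_i|\ge u/2$ at each of the $s$ points, and so $n\tilde R\ge su^2/4\ge5\sigma^2C_1q$. In view of (10), $\kappa<s/n_0$ at $\lambda_n^*$. Since $s/n_0\to0$, this forces $\lambda_n^*<1.1u$, and every single then has

$$G_i\le n^{1/4}s/n_0\le1.$$

All $qJ$ singles thus have $h_i\ge\frac12$. By (6), $R(\lambda_n^*)\ge\sigma^2qJ/(4n)$, and Lemma 3(ii) completes the proof. $\square$

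## 3. Proof of the lemmas.

For a given $\lambda$, partition $\mathbb R^d$ into congruent half-open cubes of diameter $\lambda/2$. Let $m(Q)$ be the number of design points in the cube $Q$. For $t_i\in Q$,

$$G_i\ge k(\tfrac12)(m(Q)-1). \tag{11}$$

PROOF OF LEMMA 1. (i) We use the covering arguments of Stone (1977) and Devroye and Wagner (1980). Fix $j$. The points $t_i$ with $G_i>0$ and $w_{ij}>0$ lie in at most $C$ cubes. By (11), each cube contributes at most $2/k(\frac12)$ to $\sum_iw_{ij}$.

A point with $G_i=0$ and $w_{ij}=1$ differs from $t_j$ and has $t_j$ as a nearest neighbor. Any two such points subtend an angle of at least $60^\circ$ at $t_j$, so there are at most $C$ of them. The column sums are therefore bounded. The row sums are one, so Schur's test gives $\|W\|\le C$. Finally, $\|S\|\le1+\|W\|$.

(ii) We show that each $w_{ij}$ has total variation at most $C$ as a function of $\lambda$. Since $G_i$ is nondecreasing, it suffices to consider the three intervals on which $G_i=0$, $0<G_i<\eta$ and $G_i\ge\eta$. On the first, $w_{ij}$ is constant. On the third, it is the product of the monotone functions $k_{ij}\le1$ and $1/G_i\le1/\eta$.

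Let $\lambda<\lambda'$ lie in the second interval, and let $r\le r'$ be distances from $t_i$ to other design points. Then

$$k(r'/\lambda)\,k(r/\lambda')\le k(r/\lambda)\,k(r'/\lambda'). \tag{12}$$

This is trivial if $k(r'/\lambda)=0$. Otherwise all four values lie in $(0,\eta)$, and (12) follows from the concavity of $x\mapsto\log k(e^x)$ there, a consequence of (B1) and (B2). Order the other points by distance from $t_i$, breaking ties by index. Summing (12) shows that the total weight of the first $m$ points is nonincreasing in $\lambda$, for every $m$. Each $w_{ij}$ is a difference of two such totals, so its variation on this interval is at most $2$.

This is the only use of (B2). For $t_i=i/n$, take $\eta=k(\frac12)$ instead. Then $G_i<\eta$ forces $\lambda<2/n$, so only adjacent points receive weight, and $w_{ij}$ is constant on the second interval.

Each $h_i$ is monotone. Let $\Phi(\lambda)\le Cn^2$ be the sum of the variations of all $w_{ij}$ and $h_i$ over $(0,\lambda]$. Choose one point of $\mathcal B$ for each value that $\lfloor n^{10}\Phi\rfloor$ takes on $\mathcal B$. These points form a net.

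(iii) Put $g_i=\inf_{\mathcal B}G_i$. In the ordering just used, the weights in row $i$ are nonincreasing and sum to one. On $\mathcal B$, the $m$th weight is therefore at most $1/\max(m,g_i)\le2/(m+g_i)$. The sum over $m$ of the squares of these bounds is at most $8/(1+g_i)$. All $G_i$ are nondecreasing in $\lambda$, so

$$\sum_i(1+g_i)^{-1}=\sup_{\mathcal B}H,\qquad\sum_i(1+g_i)^{-2}=\sup_{\mathcal B}T.\qquad\square$$

PROOF OF LEMMA 2. Let $N$ be the number of occupied cubes. By (11), $H\le N/k(\frac12)$, which proves (iii).

(i) For an occupied cube $Q$, let $f(Q)$ be a cube with the largest count among those within distance $\lambda$ of $Q$. Take $f(Q)=Q$ when possible. Put $a(Q)=m(Q)/m(f(Q))$.

If $t_i\in Q$, row $i$ of $W$ has at most $Cm(f(Q))$ nonzero entries, and they sum to one. By the Cauchy–Schwarz inequality,

$$\sum_Qa(Q)\le CV. \tag{13}$$

Starting from any occupied $Q_0$, form the chain $Q_{l+1}=f(Q_l)$, $0\le l<L$. We claim that

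$$\sum_{Q\in\{Q_0,\dots,Q_L\}}[a(Q)+L^{-L}m(Q)]\ge1. \tag{14}$$

This is clear if the chain contains a fixed point of $f$, or if $m(Q_L)\ge L^L$. Otherwise the counts increase strictly, so the cubes are distinct. The inequality of the arithmetic and geometric means then gives

$$\sum_{l<L}a(Q_l)\ge L\,[m(Q_0)/m(Q_L)]^{1/L}\ge1,$$

which proves (14).

A chain stays within distance $2L\lambda$ of its starting cube, so each cube belongs to at most $CL^d$ chains. Summing (14) over $Q_0$ and using (13), we get $N\le CL^d(V+nL^{-L})$.

(ii) If $k(1-)>0$, the positive values of $k$ are at least some $\kappa_0>0$. Then $\sum_jw_{ij}^2\ge\kappa_0^2h_i^2$ for every $i$, including those with $G_i=0$.

Now let $d=1$. If another design point lies within $3\lambda/4$ of $t_i$, then $\sum_jw_{ij}^2\ge k(\frac34)^2h_i^2$. Let $x_1<\dots<x_I$ be the remaining design points. It suffices to prove $I\le CV$.

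For $1<s<I$, let $U_s=(x_{s-1},x_{s+1})$. A design point in $U_s$ is more than $3\lambda/2$ from every design point outside the closure of $U_s$. Let $m\ge1$ be the largest number of design points of $U_s$ lying in a closed interval of length $\lambda$. The corresponding $m$ rows of $W$ have at most $2m+2$ nonzero entries each. Together they contribute at least $m/(2m+2)\ge\frac14$ to $V$. No point belongs to more than two of the intervals $U_s$, so $I\le8V+2\le10V$. $\square$

The remaining proofs use the Hanson–Wright inequality (Rudelson and Vershynin, 1013 is its modern form below; see the references), combined with Hoeffding's inequality. Let $X_1,\dots,X_n$ be independent and centered, and either uniformly bounded or normal with a common variance. For every matrix $A$, vector $a$ and $x>0$, with probability at least $1-4e^{-x}$,

$$|X'AX-EX'AX+a'X|\le C\{(\|A\|_F+|a|)\sqrt x+\|A\|x\}. \tag{15}$$

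Here $\|\cdot\|_F$ is the Frobenius norm, and $C$ depends only on the bound or the variance. The use of (15) together with a bound on $\|W\|$ follows Azadkia (2019).

With $x=15\log n$, (15) holds simultaneously over a net outside an event of probability $O(n^{-3})$. Moreover, $|\varepsilon|^2\le n^2$ for all large $n$, a.s. On that event, replacing $\lambda$ by its net point changes $V$, $H$, $|b|$ and each linear or quadratic form considered below by $O(1)$. Bounds over a net thus extend to all the bandwidths that it represents.

PROOF OF LEMMA 3. Each of $n(Z-\tilde R)$, $n(\widetilde{\mathrm{ERR}}-\tilde R)$ and $n(\mathrm{ERR}-R)$ has the form

$$F=\varepsilon'A\varepsilon-\sigma^2\operatorname{tr}A+a'\varepsilon.$$

The respective pairs $(A,a)$ are

$$(W'W-2W,\ 2W'b-2b),\qquad(W'W,\ 2W'b),\qquad(S'S,\ 2S'(S\theta-\theta)).$$

By Lemma 1(i), $\|A\|\le C$. Also $\|A\|_F^2+|a|^2$ is at most $Cn\tilde R$ in the first two cases, and at most $CnR$ in the third. Part (ii) follows from (15), the net and the Borel–Cantelli lemma.

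For (i), write $\varepsilon_i=X_i+\zeta_i$, where

$$X_i=\varepsilon_i1\{|\varepsilon_i|\le\tau\}-E\varepsilon_i1\{|\varepsilon_i|\le\tau\}. \tag{16}$$

Let $F_\tau$ be $F$ with $X$ and $EX_1^2$ in place of $\varepsilon$ and $\sigma^2$. Since $R$ and $\tilde R$ are bounded, the same argument gives $\sup_\lambda|F_\tau|=O(\sqrt{n\log n})$ a.s. for fixed $\tau$. For all $\lambda$,

$$|F-F_\tau|\le C|\zeta|(|\varepsilon|+|X|+\sqrt n)+Cn|\sigma^2-EX_1^2|.$$

By the strong law, the right side divided by $n$ converges a.s. to a constant. This constant tends to zero as $\tau\to\infty$. $\square$

PROOF OF LEMMA 4. We use the standard device of symmetrization. Let $\bar\varepsilon$ be an independent copy of $\varepsilon$, and put $\mu=(\varepsilon+\bar\varepsilon)/2$ and $z=(\varepsilon-\bar\varepsilon)/2$. Let $\xi$ be an independent vector of random signs. Then $(\mu,z)$ and $(\mu,\operatorname{diag}(z)\xi)$ have the same law.

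*Step 1: the bound on $V$.* Fix $\tau_0$ so that $y_j=z_j1\{|z_j|\le\tau_0\}$ has $\nu=Ey_j^2>0$. Represent $\varepsilon$ as $\mu+\operatorname{diag}(z)\xi$. Condition on $\mu$, on $z$, and on the signs $\xi_j$ with $|z_j|>\tau_0$. Then $\Delta=a+A\xi$, where $a$ is fixed, $A=W\operatorname{diag}(y)$ and $\|A\|\le C$. By (15), with probability at least $1-4e^{-x}$,

$$|\Delta|^2\ge|a|^2+\|A\|_F^2-C\{(\|A\|_F+|a|)\sqrt x+x\}\ge\tfrac12\|A\|_F^2-Cx.$$

Now $\|A\|_F^2=\sum_jc_jy_j^2$, where $c_j=\sum_iw_{ij}^2\le C$ and $\sum_jc_j=V$. Apply (15) to the bounded variables $y_j^2-\nu$. With probability at least $1-4e^{-x}$,

$$\|A\|_F^2\ge\nu V-C\sqrt{Vx}\ge\tfrac12\nu V-Cx.$$

A union bound over a net proves the first assertion of the lemma. Lemma 2(i) with $L=\ell(1/n)$, together with $V\ge1$, then gives

$$H\le C(\log n)^d(|\Delta|^2+\log n)\quad\text{for all }\lambda, \tag{17}$$

with probability tending to one.

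*Step 2: the quadratic terms.* For integers $0\le s\le\lceil\log_2n\rceil$, let $\mathcal B_s=\{\lambda:H\le2^s\}$, ignoring empty sets. Put $\bar w_{ij}=\sup_{\mathcal B_s}w_{ij}$. Maxima in this step are over a net of $\mathcal B_s$. Since $W$ has zero diagonal, Jensen's inequality gives

$$E\max|\varepsilon'W\varepsilon|\le4E\max|z'Wz|,\qquad E\max|W\varepsilon|^2\le4E\max|Wz|^2.$$

Replace $z$ by $\operatorname{diag}(z)\xi$ and condition on $z$. The matrices $\operatorname{diag}(z)W\operatorname{diag}(z)$ and $W\operatorname{diag}(z)$ have Frobenius norms at most

$$F_1=\Big(\sum_{i\ne j}\bar w_{ij}^2z_i^2z_j^2\Big)^{1/2},\qquad F_2=\Big(\sum_{i\ne j}\bar w_{ij}^2z_j^2\Big)^{1/2},$$

respectively. Apply (15), bounding operator norms by Frobenius norms. Taking a union bound and integrating, we find that the conditional expectations of the two maxima are at most $CF_1\log n$ and $CF_2^2\log n$.

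By Lemma 1(iii), $EF_1^2+EF_2^2\le C2^s$; only second moments are needed here. Apply Markov's inequality at each of the $O(\log n)$ levels, and use for each $\lambda$ the smallest $s$ with $\lambda\in\mathcal B_s$. With probability $1-O(1/\log n)$, for all $\lambda$,

$$|\varepsilon'W\varepsilon|\le CH^{1/2}(\log n)^3,\qquad|W\varepsilon|^2\le CH(\log n)^3. \tag{18}$$

*Step 3: the linear term.* Use (16) with $\tau=(n/\log n)^{1/p}$, so that $\tau\log n=n\tau^{1-p}=nr_n$. Since $|b_i|\le2M$, Bernstein's inequality over a net gives

$$|b'X|\le C(|b|\sqrt{\log n}+nr_n)$$

for all $\lambda$, with probability tending to one. Also $\sup_\lambda|b'\zeta|\le2M\sum_i|\zeta_i|$, and

$$E\sum_i|\zeta_i|\le2n\tau^{1-p}E|\varepsilon_1|^p1\{|\varepsilon_1|>\tau\}=o(nr_n).$$

Hence, with probability tending to one,

$$|b'\varepsilon|\le C(|b|\sqrt{\log n}+nr_n)\quad\text{for all }\lambda. \tag{19}$$

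Finally, $\varepsilon'\Delta=b'\varepsilon+\varepsilon'W\varepsilon$ and $|b|\le|\Delta|+|W\varepsilon|$. Combining (17), (18) and (19), we obtain

$$|\varepsilon'\Delta|\le C(\log n)^{3+d/2}(|\Delta|+\sqrt{\log n})+Cnr_n\le\delta|\Delta|^2+C_\delta nr_n,$$

because every power of $\log n$ is $o(nr_n)$. $\square$
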